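# What Goes Around Comes Down: Sharp Worst-Case Collapse Times for Strategy Balancing and Length Normalization in Small-Step RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xu and Li (2026) attribute accuracy cliffs in Reinforcement Learning with Verifiable Rewards (RLVR) to the loss of reasoning strategies, and propose Mesh Learning to prevent them. We determine how far such a guarantee can go for on-policy gradient training with binary rewards and smooth policies. For every balancing weight $\mu>0$, we construct a one-parameter policy on which, at small step sizes, **the balancing penalty itself causes collapse**: accuracy climbs above 90% and then falls below 10% for good. When sampling noise is small, the earliest possible cliff takes $\Theta(1/(\gamma\mu^2))$ steps, where $\gamma$ is the normalized step size. For GSPO and DAPO with relative length spread $\delta$, it takes $\Theta(1/(\gamma\delta^2))$ steps. This order is attained with perfectly balanced strategies and under any fixed KL or JS penalty. Without penalties, it is attained by a softmax-linear policy once lengths near $L$ differ by a large multiple of $\sqrt L$. For GSPO on a single prompt and small $\delta$, the order becomes $1/(\gamma\delta^4)$. All of these are worst-case statements over constructed tasks.

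## 1 Introduction

RLVR trains a language model by sampling responses and reinforcing those that a verifier accepts. Common rules are GRPO (Shao et al., 2024), DAPO (Yu et al., 2025) and GSPO (Zheng et al., 2025). Long runs sometimes lose most of the accuracy they have gained.

Huang, Xu and Li (2026), henceforth HXL, explain this loss by concentration on one reasoning strategy. They show that KL and JS penalties permit concentration when the reward gap is large relative to the penalty weight. They propose a warning signal, the Mirrored Entanglement Index (MEI), and a remedy, Mesh Learning. Their Proposition 1 shows that Mesh Learning preserves every strategy if the score vectors and the drift are frozen and a full-support equilibrium exists.

We ask what can be guaranteed once the scores move. The Mesh penalty is differentiated with the sampled responses held fixed, and the resulting mean update is not a gradient. It does positive work around a closed loop of policies. Length normalization has the same property. We spread the prompts evenly around such a loop and let one parameter rotate them together. Every gradient force cancels in the average, so the loop keeps turning. Coupling the rotation to a slow change in accuracy then lets it pull accuracy downhill.

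Our contributions are the following.

❶ We show that Mesh Learning, and every penalty in a convex family containing it, can drive a smooth policy into accuracy collapse or strategy collapse (Theorem 2).

❷ We find the earliest possible cliff, up to constants and for small sampling noise, for Mesh Learning, GSPO and DAPO (Theorems 1–5 and Corollary 1).

❸ We show that neither strategy balancing nor a fixed smooth divergence penalty rules out the length-driven cliff, and that rollout statistics such as MEI need show no trend before it (Theorem 3 and Corollary 2).

## 2 From Objectives to Circulation

### 2.1 The Training Rule

There are $m$ strategy prefixes, and $m=1$ means that no prefixes and no balancing are used. Given a prompt $Q$ and a prefix $i$, the policy $\pi_\theta(\cdot\mid Q,i)$ has a finite support that does not depend on $\theta$. A response $\tau$ has reward $r(\tau)\in\{0,1\}$ and score $U(\tau)=\nabla_\theta\log\pi_\theta(\tau\mid Q,i)$.

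Let $p_{Q,i}$ be the success probability. The **strategy accuracy** is $P_i=\mathbb E_Q\,p_{Q,i}$, averaged over the training distribution. The **accuracy** is $P=\frac1m\sum_iP_i$.

> **Definition 1 (Scale and cliff).** A policy has *scale* $\lambda$ if it is twice continuously differentiable and $\mathbb E_\tau\|U\|^2\le\lambda$ and $\mathbb E_\tau\|\nabla U\|_{\rm op}\le\lambda$ for all $Q,i,\theta$. A run has a *cliff within $K$ steps* if $P(\theta_j)\ge0.9$ and $P(\theta_k)\le0.1$ for some $j<k\le K$.

Response lengths lie in $[L,(1+\delta)L]$, where $0\le\delta\le1$, and $L\ge2$ and $\delta L$ are integers. HXL assume bounded token-level gradients and Hessians. Token scores are martingale differences, so this assumption gives $\lambda=O(L)$.

Each step draws $B$ independent prompts. For each prompt and prefix, it draws a group $\tau_{i1},\dots,\tau_{iG}$ from the current policy, with $G\ge2$. If the group has mean reward $\bar r$, put $\sigma=\sqrt{\bar r(1-\bar r)}$ and $A_{ij}=(r(\tau_{ij})-\bar r)/\sigma$, with $A_{ij}=0$ when $\sigma=0$. Let $I$ be the set of prefixes with a correct response. For $i\in I$, let $s_i$ be the mean of $\log(\pi_\theta/\pi_{\rm ref})$ over those correct responses.

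> **Definition 2 (Balancing penalty).** For $m\ge2$, a *balancing penalty* is a family of smooth convex functions $\mathcal J_I:\mathbb R^I\to[0,\infty)$ that vanish on constant vectors and satisfy $\|\nabla\mathcal J_I\|_1\le2$ and $\partial_1^2\mathcal J_{\{1,\dots,m\}}>0$.

Mesh Learning uses $\mathcal J_I(s)=D_{\rm KL}(\mathrm{Unif}(I)\,\|\,\mathrm{softmax}(s))$. The definition also allows the penalty to be skipped when some prefix has no correct response.

A **divergence** $D$ is a smooth function of the current and reference response probabilities whose gradient vanishes when they agree. Examples are $D=0$ and any multiple of KL or JS. Write $D_Q$ for its value on prompt $Q$. The update is

$$
\theta_{k+1}=\theta_k+\frac{\bar\eta}{B}\sum_Qg_Q,\qquad
g_Q=\frac1{mG}\sum_{i,j}w_{ij}A_{ij}U(\tau_{ij})-\mu\nabla_\theta\mathcal J_I(s)-\nabla_\theta D_Q,
\tag{1}
$$

where the samples are held fixed in $\nabla_\theta\mathcal J_I$. With learning rate $\eta$, the three objectives written in HXL correspond to these choices.

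| Rule | $w_{ij}$ | $\bar\eta$ |
|---|---|---|
| GRPO (response level) | $1$ | $\eta$ |
| GSPO | $L/\lvert\tau_{ij}\rvert$ | $\eta/L$ |
| DAPO | $GL/\sum_{j'}\lvert\tau_{ij'}\rvert$ | $\eta/L$ |

There is one gradient step per batch, so clipping is inactive. Groups that DAPO filters out contribute zero and are not redrawn.

The **normalized step size** is $\gamma=\bar\eta\lambda$. We take $0\le\mu\le\bar\mu$ for an arbitrary fixed $\bar\mu$. Positive constants $c,C$ may depend on $m,G,\bar\mu,\mathcal J,D$ and the profile of Section 3.2. They do not depend on $\eta,\lambda,B,L,\mu,\delta$ or the number of parameters.

### 2.2 The Concept of Circulation

Suppose that the response distributions of one prompt are described by a state vector $v$. The **force** $\omega(v)$ is the mean of $g_Q$ when all gradients are taken with respect to $v$.

> **Definition 3 (Circulation).** The *circulation* of a smooth $2\pi$-periodic loop $\Gamma$ of states is $\mathcal C=\frac1{2\pi}\int_0^{2\pi}\omega(\Gamma(\phi))\cdot\Gamma'(\phi)\,d\phi$.

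Index the prompts by a uniform phase $\phi\in[0,2\pi)$. Let a scalar parameter $x$ put prompt $\phi$ in state $\Gamma(x,\psi(x)+\phi)$, where each $\Gamma(x,\cdot)$ is a loop with circulation $\mathcal C(x)$. We call this policy a **carousel**. By the chain rule and a shift of $\phi$, its mean update is

$$
F(x)=\psi'(x)\,\mathcal C(x)+\mathbb E_\phi\big[\omega(\Gamma(x,\phi))\cdot\partial_x\Gamma(x,\phi)\big].
\tag{2}
$$

Gradient forces, including plain GRPO and $D$, contribute nothing to $\mathcal C$. They enter only the second term, which is small when the loop deforms slowly.

## 3 Theoretical Analysis

Theorem 1 bounds how early a cliff can occur. Theorems 2–5 attain this bound in each case. The proofs are in Appendices A and B.

### 3.1 The Lower Bound on Cliff Time

> **Theorem 1 (No early cliff).** Let $D=0$ and $\gamma\le c$. For every prompt distribution, every policy of scale $\lambda$ and every starting point,
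> $$\mathbb P(\text{cliff within }K\text{ steps})\le CK\gamma\,(\varepsilon^2+\gamma/B).$$
> Here $\varepsilon=\mu$ for GRPO, and $\varepsilon=\mu+\delta$ for GSPO and DAPO. For GSPO on a single prompt with $m=1$, one may take $\varepsilon=\delta^2$.

HXL study a horizon of $1/\eta$ steps. Under their token-level bounds, Theorem 1 gives unregularized on-policy GSPO and DAPO a cliff probability of $O(\delta^2+\eta/B)$ over that horizon. So when lengths are equal and $\eta$ is small, a cliff within that horizon is unlikely, whatever happens to the strategies.

### 3.2 How Strategy Balancing Creates Collapse

A **profile** is a smooth map $\bar p:\mathbb R\to(0,1)^m$ that is constant on $(-\infty,-1]$ and on $[1,\infty)$, with $\bar p_i'(0)>0$ for every $i$. It prescribes training curves that begin by improving.

A run **follows $\bar p$ at rate $\varepsilon$** if there is a process $u_k$ with $u_0=0$ such that:

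- $P_i(\theta_k)=\bar p_i(u_k)$ and $|u_{k+1}-u_k|\le C\gamma$ for all $i$ and $k$;
- with probability at least $1-C\gamma/(B\varepsilon)$, we have $u_k\ge1$ for all $k\ge C/(\gamma\varepsilon^2)$.

> **Theorem 2 (Collapse driven by strategy balancing).** Fix $m\ge2$, a balancing penalty, a divergence and a profile. For every $\mu\in(0,\bar\mu]$ and $\lambda>0$, there are a task with equal response lengths and a one-parameter policy of scale $\lambda$ with the following property. For all $\eta$ and $B$, GRPO with balancing weight $\mu$, started at the reference policy, follows the profile at rate $\mu$.

One profile rises from 50% to 99% and ends at 1%. For small $\gamma$, it produces a permanent cliff with high probability. The penalty is the cause: when $D=0$, Theorem 1 shows that switching it off reduces the cliff probability on the same policy and horizon to $O(\gamma/(B\mu^2))$.

Another profile ends with $P_1=1-\zeta$ and all other $P_i=\zeta$, for any $\zeta\in(0,1/2)$. Only one strategy then remains usable. Thus the frozen-score guarantee of HXL cannot be upgraded to a positive floor on strategy accuracy that holds for all smooth policies.

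The mechanism comes from the reference-centered score. Let $q_i$ be the policy conditioned on prefix $i$ and on correctness. Then

$$
\mathbb E[s_i\mid i\in I]=\log\big(p_{Q,i}/p^{\rm ref}_{Q,i}\big)+D_{\rm KL}(q_i\,\|\,q_i^{\rm ref}).
$$

A strategy that merely sharpens its wording therefore appears to have grown, and the penalty pushes its success probability down. Lowering that probability while the wording is sharp, and restoring it while the wording is diffuse, extracts net work from the penalty.

### 3.3 Why Penalties Fail Under Length Normalization

> **Theorem 3 (Collapse with balanced strategies).** Fix a divergence and a profile with equal coordinates. For every $\delta>0$ and $\lambda>0$, there are a task and a one-parameter policy of scale $\lambda$ with the following property. For all $\mu$, $\eta$ and $B$, both GSPO and DAPO, started at the reference policy, follow the profile at rate $\delta$. On every prompt and at every step, all strategies have the same success probability, and the balancing penalty and its gradient are zero.

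A length difference of one token is enough. Theorem 3 of HXL needs a reward gap that dominates the divergence weight. Here the weight is arbitrary and affects only the constants.

The policies in Theorems 2 and 3 are nonlinear in their parameter. The length-driven cliff also occurs when the only trainable quantity is the logit of a repeated coin flip.

> **Theorem 4 (A softmax-linear cliff).** Let $m=1$, $D=0$, $\eta\le c$ and $\delta L\ge C\sqrt L$. There are a task and a one-parameter softmax-linear policy of scale $L$, with token-level gradients and Hessians bounded by $2$, on which GSPO and DAPO each have a cliff within $C/(\eta\delta^2)$ steps with probability at least $1-C\eta/(B\delta)$.

### 3.4 The Sharp Cliff Times

In Theorems 3 and 4, some prompts gain accuracy while others lose it. Theorem 1 shows that GSPO needs this exchange to reach the order $\delta^{-2}$. A single prompt still admits a slower cliff.

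> **Theorem 5 (One prompt).** Let $m=1$, $D=0$, $0<\delta\le c$ and $\gamma\le c$. There is a one-parameter policy of scale $\lambda$ on a single prompt on which GSPO has a cliff within $C/(\gamma\delta^4)$ steps with probability at least $1-C\gamma/(B\delta^2)$.

Let $K^*$ be the least $K$ for which some task and some policy of scale $\lambda$ have a cliff within $K$ steps with probability at least $1/2$. Combining Theorem 1 with Theorems 2, 3 and 5 gives its order.

> **Corollary 1 (Earliest cliff).** Let $D=0$ and $\gamma\le c$.
>
> | Rule | Noise condition | $K^*$ |
> |---|---|---|
> | GRPO with balancing weight $\mu$ | $\gamma/B\le c\mu^2$ | $\Theta(1/(\gamma\mu^2))$ |
> | GSPO or DAPO, $\mu=0$ | $\gamma/B\le c\delta^2$ | $\Theta(1/(\gamma\delta^2))$ |
> | GSPO, one prompt, $m=1$, $\delta\le c$ | $\gamma/B\le c\delta^4$ | $\Theta(1/(\gamma\delta^4))$ |

Under these conditions, a larger batch does not change the order of $K^*$.

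### 3.5 The Limits of Forecasting

The **record** of a step consists of its sampled responses, their rewards, and their next-token distributions under the current and reference policies. It omits prompt identities and parameter gradients. Entropy, KL, mean length and the logit-gradient statistic MEI are all functions of the record.

> **Corollary 2 (No trend on a plateau).** In Theorems 2 and 3, suppose that the profile is constant on $[u',u'']\subset(0,1)$. Whenever $u_k\in[u',u'']$, the conditional law of the record of step $k$, given the past, is one fixed law. It is also the law produced by a frozen checkpoint from that plateau.

A profile may place its cliff right after the plateau. While the plateau lasts, the records look exactly like those of a model that has stopped training.

## 4 Methodology: Removing the Circulation

Both defects can be repaired. A constant length normalizer, as in Dr. GRPO (Liu et al., 2025), sets $w_{ij}=1$ and removes $\delta$ from Theorem 1. For the balancing penalty, it suffices to differentiate the sampling distribution as well. Let $\Phi$ be the GRPO objective defined in Lemma 1 below.

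> **Proposition 1 (Conservative balancing).** Take finitely many prompts, $w_{ij}=1$ and $D=0$. Add $-\mu\mathcal J_I(s)\sum_{i,j}U(\tau_{ij})$ to $g_Q$. Along the continuous-time mean dynamics started at the reference policy, $\Phi$ never falls below its initial value.

*Proof.* By Lemma 1 and the log-derivative identity, the mean update is $\nabla(\Phi-\mu\mathbb E\mathcal J_I)$. So $\Phi-\mu\mathbb E\mathcal J_I$ is nondecreasing. The expected penalty is nonnegative and starts at zero. ∎

Without the added term, Theorem 2 can drive $\Phi$ arbitrarily close to zero.

## 5 Related Work

**RLVR objectives.** Davis and Recht (2025) show that binary-reward GRPO ascends a monotone transform of the success probability. Lemma 1 restates their identity. Liu et al. (2025) and Fontana et al. (2026) describe biases caused by length weighting. The closest work on the length effect is Schwab (2026), who gives a potential criterion for length-normalized single-rollout updates and a three-outcome example with a nonconservative field. Nota and Thomas (2020) found an analogous defect in discounted policy gradients. We add the circulation of the balancing penalty, complete collapses of the sampled algorithms, and their sharp time scales.

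**Understanding collapse.** Song et al. (2026) measure collapse times proportional to $1/\eta$ in asynchronous GRPO and explain them with a conditional model of stale rollouts. Our examples have the same dependence on $\eta$ with no staleness. A. Huang et al. (2026) show that coverage of optimal responses can collapse while reward increases. In our examples the reward itself collapses.

**Techniques.** Lemma 2 is the usual descent argument for biased stochastic gradients (see Ajalloeian and Stich, 2020). The single-prompt case needs a corrected potential in addition. The link between non-integrable one-forms and the reachability of states goes back to Carathéodory (1909). Spreading phases to obtain a steady force is the principle of a multi-cylinder engine.

## 6 Conclusion

Over smooth policies, strategy balance does not guarantee accuracy, and enforcing it through detached samples can destroy both. When sampling noise is small, the earliest cliff scales as $\mu^{-2}$ for balancing and as $\delta^{-2}$ for length normalization.

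These results do not show that observed collapses arise in this way, and they do not conflict with the experiments of HXL. At their weight $\mu=10^{-5}$, the balancing-driven cliff lies far beyond a practical horizon. The constants are not optimized. We have not treated Adam, stale rollouts or normalization by the token count of a whole batch. It remains open whether Theorem 2 has a softmax-linear version.

## Appendix A: Proof of Theorem 1

**Proof sketch.** We find a potential that any cliff must lower by $1/3$. The mean update differs from a positive multiple of its gradient by $O(\varepsilon\sqrt\lambda)$, and only the square of this error can accumulate.

### Step 1: The GRPO Potential

For a group with success probability $p$, the mean $\mathbb E\sigma$ is a polynomial in $p$ that vanishes at $0$ and $1$. So $h(0)=0$ and $h'(p)=\mathbb E\sigma/(p(1-p))$ define a polynomial $h$.

> **Lemma 1.** Within a group, $\mathbb E[A_j\mid\tau_j]=h'(p)(r(\tau_j)-p)$. Hence plain GRPO has mean update $\nabla\Phi$, where $\Phi=\mathbb E_Q\frac1m\sum_ih(p_{Q,i})$. Moreover $h'\ge1$, and a cliff lowers $\Phi$ by more than $1/3$.

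*Proof.* We have $\sum_jA_j=0$ and $\frac1G\sum_jA_jr(\tau_j)=\sigma$. By exchangeability,

$$
p\,\mathbb E[A_j\mid r(\tau_j)=1]=\mathbb E\sigma=-(1-p)\,\mathbb E[A_j\mid r(\tau_j)=0].
$$

This proves the first claim. The second follows from $\mathbb E[(r-p)U]=\nabla p$.

Since $\sigma\le1/2$ and $\mathbb E\sigma^2=(1-1/G)p(1-p)$, we get $1\le h'(p)\le(p(1-p))^{-1/2}$. Thus $H=h(1)\le\pi$. The function $h(p)-p$ is nondecreasing from $0$ to $H-1$, and by symmetry it equals $(H-1)/2$ at $p=1/2$. It therefore lies in the same half of $[0,H-1]$ as $(H-1)p$. So $|h(p)-Hp|\le(H-1)/2$, and a cliff lowers $\Phi$ by at least $0.8H-(H-1)\ge1-0.2\pi>1/3$. ∎

For one GSPO group, put $X=\mathbb E[(1-w)r]$ and $Y=\mathbb E[(1-w)(1-r)]$. Lemma 1 shows that its mean update is

$$
h'(p)\,\mathbb E[w(r-p)U]=h'(p)\big[\nabla p-(1-p)\nabla X+p\nabla Y\big].
\tag{3}
$$

### Step 2: Bounding the Fall of a Potential

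> **Lemma 2.** Let $\|\nabla V\|^2\le C\lambda$ and $\|\nabla^2V\|\le C\lambda$. Suppose that $\theta_{k+1}=\theta_k+\bar\eta(\alpha_k\nabla V(\theta_k)+e_k+\xi_k)$, where $1/2\le\alpha_k\le C$ and $\|e_k\|^2\le C\lambda\varepsilon^2$. Suppose that the $\xi_k$ are martingale differences with conditional second moments at most $C\lambda/B$. If $\gamma\le c$, then $V$ falls by $1/3$ between two of $\theta_0,\dots,\theta_K$ with probability at most $CK\gamma(\varepsilon^2+\gamma/B)$.

*Proof.* We have $\langle\nabla V,\alpha_k\nabla V+e_k\rangle\ge\frac14\|\nabla V\|^2-\|e_k\|^2$. The second-order Taylor remainder is at most $C\gamma\bar\eta(\|\nabla V\|^2+\|e_k\|^2+\|\xi_k\|^2)$. For small $\gamma$, it follows that

$$
V(\theta_{k+1})-V(\theta_k)\ge\bar\eta\langle\nabla V,\xi_k\rangle-\big(2\bar\eta\|e_k\|^2+C\gamma\bar\eta\|\xi_k\|^2\big).
$$

The first terms sum to a martingale $M_k$ with $\mathbb EM_K^2\le CK\gamma^2/B$. The bracketed terms are nonnegative, and their sum $R$ over $k<K$ has $\mathbb ER\le CK\gamma(\varepsilon^2+\gamma/B)$. Any fall is at most $2\max_{k\le K}|M_k|+R$. Doob's and Markov's inequalities finish the proof. ∎

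### Step 3: Arbitrary Prompt Distributions

If $f$ is a fixed function of the response with $|f|\le1$, then

$$
\|\nabla\mathbb Ef\|\le\sqrt\lambda,\qquad
\|\nabla^2\mathbb Ef\|=\big\|\mathbb E[f\,(UU^\top+\nabla U)]\big\|\le2\lambda.
\tag{4}
$$

So $V=\Phi$ satisfies the derivative bounds of Lemma 2.

Let $U^*=\max_{i,j}\|U(\tau_{ij})\|$, so that $\mathbb E(U^*)^2\le mG\lambda$. We have $|A_{ij}|\le\sqrt G$, $|w_{ij}-1|\le\delta$ and $\|\nabla_\theta\mathcal J_I\|\le2U^*$. Hence $\|g_Q\|\le CU^*$, and $g_Q$ differs from the plain GRPO estimate by at most $C\varepsilon U^*$. These give the required bounds on $\xi_k$ and $e_k$. Apply Lemmas 1 and 2 with $\alpha_k=1$.

### Step 4: A Corrected Potential for One Prompt

Take $V=p-(1-p)X+pY$, and write $E=(1-p)\nabla X-p\nabla Y$. Then $\nabla V=(1+X+Y)\nabla p-E$. So the mean update (3) equals

$$
\alpha\nabla V-\alpha(X+Y)E,\qquad\text{where }\alpha=\frac{h'(p)}{1+X+Y}\in[1/2,C].
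$$

We have $0\le X+Y\le\delta$, and (4) gives $\|E\|\le\delta\sqrt\lambda$. The error is therefore $O(\delta^2\sqrt\lambda)$. The derivative bounds on $V$ also follow from (4).

Finally, $X\le p$ and $Y\le1-p$ give $|V-p|\le p(1-p)$. So a cliff takes $V$ from at least $0.81$ to at most $0.19$. Apply Lemma 2 with $\varepsilon=\delta^2$. ∎

## Appendix B: The Constructions

**Proof sketch.** We compute the curl of each force and show that it is positive. Green's theorem turns this into positive circulation. Deforming the loop at a speed proportional to that circulation keeps the mean update (2) positive, and a martingale bound transfers this to the sampled algorithm.

We use one rescaling throughout. If a policy has constant scale $\lambda_0$ in a parameter $x$, then setting $x=\sqrt{\lambda/\lambda_0}\,\theta$ gives it scale $\lambda$ in $\theta$. The variable $x$ then follows (1) with step size $\gamma/\lambda_0$.

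### B.1 Proof of Theorems 2 and 3

#### Step 1: From Positive Drift to Progress

> **Lemma 3.** Let $x_0=0$ and $x_{k+1}=x_k+\gamma'(F(x_k)+\xi_k)$, where the $\xi_k$ are martingale differences with conditional variances at most $\Sigma$. Suppose that $F\ge f>0$ on $[-1,T)$, where $0<T\le\infty$. With probability at least $1-2\gamma'\Sigma/f$, we have $x_k>k\gamma'f/2-1$ for all $k$ up to and including the first passage to $[T,\infty)$.

*Proof.* We use the inequality of Dubins and Savage (1965). If a martingale starts at zero and has summed conditional variances $\langle M\rangle_k$, then for $a,b>0$,

$$
\mathbb P\big(\exists k:\ M_k\ge a\langle M\rangle_k+b\big)\le\frac1{1+ab}.
$$

Apply it to $M_k=-\gamma'\sum_{j<k}\xi_j$, with $a=f/(2\gamma'\Sigma)$ and $b=1$. Outside the exceptional event, $M_k<k\gamma'f/2+1$ for all $k$. If $x_0,\dots,x_{k-1}\in[-1,T)$, then $x_k\ge k\gamma'f-M_k>k\gamma'f/2-1$. The claim follows by induction. ∎

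#### Step 2: The Curl of a Balancing Penalty

For Theorem 2, use states $(p_1,\dots,p_m,a)\in(0,1)^m\times(-1,1)$. Under prefix $i$, the first token is a correct answer with probability $p_i$. The second is a style bit $z=\pm1$. It has probability $(1+az)/2$ after a correct answer under prefix $1$, and is uniform otherwise. Any further tokens are fixed padding. The reference state has $a=0$.

> **Lemma 4.** For $a>0$, we have $\partial_{p_1}\omega_a-\partial_a\omega_{p_1}=\mu\,\Xi$, where $\Xi$ is a continuous, strictly positive function of the state that does not depend on $\mu$.

*Proof.* The GRPO and divergence terms are gradients and have no curl. Let $n$ be the number of correct responses under prefix $1$, with style bits $z_1,\dots,z_n$. Samples with $n=0$ contribute zero to every expectation below. For $n\ge1$,

$$
s_1=\log\frac{p_1}{p_1^{\rm ref}}+\frac1n\sum_j\log(1+az_j),\qquad
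\dot s:=\partial_as_1=\frac1n\sum_j\frac{z_j}{1+az_j}.
$$

The other scores are $s_i=\log(p_i/p_i^{\rm ref})$. Write $J_1=\partial_1\mathcal J_I(s)$. The penalty contributes $-\mu\,\mathbb E[J_1/p_1]$ to $\omega_{p_1}$ and $-\mu\,\mathbb E[J_1\dot s]$ to $\omega_a$.

The log-probability of the whole sample has $p_1$-derivative $n/p_1-(G-n)/(1-p_1)$ and $a$-derivative $n\dot s$. Differentiate the two contributions and subtract. The terms containing $\partial_1^2\mathcal J_I$ cancel, as do those containing $n/p_1$. What remains is

$$
\Xi=\mathbb E\Big[\frac{G-n}{1-p_1}\,J_1\,\dot s\Big].
$$

Condition on all rewards. Then $\dot s$ has mean zero. Since $a>0$, both $s_1$ and $\dot s$ are strictly increasing functions of the number of bits equal to $+1$. By convexity, $J_1$ is nondecreasing in $s_1$, and it is strictly increasing when $I=\{1,\dots,m\}$.

Two nondecreasing functions of one random variable have nonnegative covariance. The covariance is positive if both are strictly increasing and the variable is not constant. The event $\{I=\{1,\dots,m\},\ n<G\}$ has positive probability because $G\ge2$. Hence $\Xi>0$. ∎

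#### Step 3: The Curl of Length Normalization

For Theorem 3, use states $(p,a)\in(0,1)^2$. Every prefix has the same three responses.

| Response | Probability | Length |
|---|---|---|
| correct | $p$ | $L$ |
| wrong and short | $(1-p)(1-a)$ | $L$ |
| wrong and long | $(1-p)a$ | $(1+\delta)L$ |

Every score $s_i$ equals $\log(p/p^{\rm ref})$. A balancing penalty attains its minimum of zero on constant vectors. So both the penalty and its gradient vanish on every sample.

> **Lemma 5.** For GSPO and DAPO, $\partial_p\omega_a-\partial_a\omega_p\ge c\delta$ on each compact set of states. Apart from the divergence term, $\omega_p\ge1/2$.

*Proof.* The divergence has no curl, so we omit it.

*GSPO.* Put $\delta'=\delta/(1+\delta)\in[\delta/2,1/2]$. Equation (3), with $X=0$ and $Y=\delta'(1-p)a$, gives

$$
\omega_p=h'(p)(1-\delta'pa)\ge\tfrac12,\qquad\omega_a=\delta'p(1-p)h'(p).
$$

The curl is $\delta'(1-p)\,(ph'(p))'$. By Lemma 1, $ph'(p)$ is minus the mean advantage of a wrong response. So $ph'(p)=\mathbb E\sqrt{n/(G-n)}$ with $n\sim\mathrm{Bin}(G-1,p)$. This is a Bernstein polynomial with strictly increasing coefficients, so its derivative is positive.

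*DAPO.* Let $n$ be the number of wrong responses in a group, and let $N\sim\mathrm{Bin}(n,a)$ be the number of long ones. Put $W=\mathbb E[(1+\delta N/G)^{-1}\mid n]\ge1/2$. Each wrong response has advantage $-G\sigma/n$, and groups with $n=0$ contribute zero. Hence

$$
\omega_p=\frac{\mathbb E[\sigma W]}{p(1-p)}\ge\frac12,\qquad
\omega_a=-\mathbb E\Big[\frac\sigma n\,\partial_aW\Big].
$$

The log-probability of $n$ has $p$-derivative $G/p-n/(p(1-p))$. Therefore the curl is $-\frac Gp\,\mathbb E[\frac\sigma n\partial_aW]$.

Increasing $N$ by one lowers $(1+\delta N/G)^{-1}$ by at least $\delta/(4G)$. So $-\partial_aW\ge n\delta/(4G)$, and the curl is at least $\delta\,\mathbb E\sigma/(4p)\ge\delta(1-p)/4$. ∎

#### Step 4: Building the Carousel

We treat both theorems together. For Theorem 2, put $\varepsilon=\mu$ and $a_0=0$. For Theorem 3, put $\varepsilon=\delta$ and $a_0=1/2$, and regard $\bar p$ as a scalar. The reference state is $(\bar p(0),a_0)$. The force is jointly continuous in the state and in $\varepsilon$, which ranges over $[0,\bar\mu]$ or $[0,1]$. So the choices below can be made uniformly in $\varepsilon$.

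Both penalties have zero gradient at the reference state. Lemmas 1 and 5 and the condition $\bar p_i'(0)>0$ therefore give constants $c_0>0$ and $u_*\in(0,1)$ such that

$$
\omega(\bar p(u),a_0)\cdot(\bar p'(u),0)\ge2c_0\qquad\text{for }|u|\le u_*.
\tag{5}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero for $u\le0$ and one for $u\ge u_*$. Put $\rho(u)=\rho_0\chi(u)$. With $\mathbf e_1$ the first coordinate vector, define

$$
\Gamma(u,\phi)=\big(\bar p(u)+\rho(u)\cos\phi\ \mathbf e_1,\ \ a_0+2\rho(u)+\rho(u)\sin\phi\big).
$$

Let $S(u)=\mathbb E_\phi[\omega(\Gamma)\cdot\partial_u\Gamma]$. As $\rho_0\to0$, it converges uniformly to the left side of (5). Fix $\rho_0>0$ so small that all these loops and their discs lie in a compact set of states, and $S\ge c_0$ on $[-u_*,u_*]$. Then $|S|\le C_1$ everywhere.

Each loop is a point or a counterclockwise circle in the region $a>0$. By Green's theorem and Lemma 4 or 5, its circulation satisfies $\mathcal C(u)\ge0$ for all $u$, and $\mathcal C(u)\ge c_1\varepsilon$ for $u\ge u_*$.

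Put prompt $\phi$ in state $\Gamma(\kappa x,x+\phi)$, where $\kappa=c_2\varepsilon$. Choose $c_2\le c_1/(2C_1)$ small enough that $\kappa\le u_*$. At $x=0$, every prompt is in the reference state. By (2),

$$
F(x)=\mathcal C(\kappa x)+\kappa S(\kappa x)\ge
\begin{cases}
c_0\kappa,&|\kappa x|\le u_*,\\
c_1\varepsilon/2,&\kappa x\ge u_*.
\end{cases}
$$

Thus $F\ge c\varepsilon$ on $[-1,\infty)$.

#### Step 5: The Sampled Run

The states stay in a compact set, and their first two $x$-derivatives are bounded uniformly in $\varepsilon$. So the policy has constant scale in $x$, and $|g_Q|\le C$. Rescale it to scale $\lambda$, and put $u_k=\kappa x_k$. Then $|u_{k+1}-u_k|\le C\gamma$. Since the cosine has mean zero, $P_i(\theta_k)=\bar p_i(u_k)$.

Apply Lemma 3 with $T=\infty$, $f=c\varepsilon$ and $\Sigma=C/B$. With probability at least $1-C\gamma/(B\varepsilon)$, we have $x_k\ge c\gamma\varepsilon k-1$ for all $k$. On that event, $u_k\ge1$ for all $k\ge C/(\gamma\varepsilon^2)$. This proves Theorems 2 and 3. ∎

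**Proof of Corollary 2.** By (5), $\bar p'$ does not vanish on $[0,u_*]$, so $u'>u_*$. Hence $\Gamma(u,\cdot)$ is the same loop for all $u\in[u',u'']$. Given the past, the phases $x_k+\phi$ of the newly drawn prompts are independent and uniform modulo $2\pi$. These phases determine the prompts' states, and hence the law of the record. ∎

### B.2 Proof of Theorem 4

#### Step 1: The Policy

Let $n=L-1$. The first $n$ tokens are independent signs $z_1,\dots,z_n$, each with law $e^{\theta z}/(2\cosh\theta)$. Put $Z=n^{-1/2}\sum_jz_j$, and let $\kappa\le0.1$ be chosen below.

The next token has no trainable parameter. On prompt $\phi$, it selects a correct outcome with probability $\tilde p$, a wrong and long outcome with probability $\tilde y$, and a wrong and short outcome otherwise, where

$$
\tilde p+\mathrm i\tilde y=\tfrac12+0.45\cos(\kappa Z)+0.02\,\mathrm i+0.01\,e^{\mathrm i(Z+\phi)}.
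$$

All three probabilities are at least $0.01$. A long outcome is followed by $\delta L$ padding tokens.

Thus $\pi_\theta\propto\pi_0\exp(\theta\sum_jz_j)$ is softmax-linear, with scale $L$ and the stated token-level bounds. Start at $\theta=0$ and use the variable $x=\sqrt n\,\theta$. Its score has second moment at most $1$, and its step size is $\gamma'=\eta n/L\in[\eta/2,\eta]$.

The advantages and length weights depend only on the outcomes. Given its outcome, a response has mean score equal to the derivative of that outcome's log-probability. So the mean update is that of the three-response model in Lemma 5, at $p=\mathbb E\tilde p$ and $a=y/(1-p)$, where $y=\mathbb E\tilde y$.

#### Step 2: The Policy Is a Carousel

Put $t=\tanh\theta$. For $b\in(0,1]$ and $\beta=b/\sqrt n$, we have $\mathbb Ee^{\mathrm ibZ}=(\cos\beta+\mathrm it\sin\beta)^n=R_be^{\mathrm i\psi_b}$, where

$$
R_b=\big(1-(1-t^2)\sin^2\beta\big)^{n/2},\qquad\psi_b=n\arctan(t\tan\beta).
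$$

Let $n\ge4$ and $|x|\le\sqrt n/2$, so that $|t|\le1/2$ and $\beta\le1/2$. Bernoulli's inequality and differentiation in $x$ give

$$
1-\frac{b^2}2\le R_b\le1,\qquad|R_b'|\le\frac{b^2}{\sqrt n},\qquad
\psi_b'=\frac{\sqrt n\,(1-t^2)\tan\beta}{1+t^2\tan^2\beta}\in\Big[\frac b2,\,2b\Big].
$$

The state of prompt $\phi$ is

$$
p+\mathrm iy=\tfrac12+0.45R_\kappa\cos\psi_\kappa+0.02\,\mathrm i+0.01R_1e^{\mathrm i(\psi_1+\phi)}.
$$

This is a carousel with $\psi=\psi_1$. Its loops are counterclockwise circles of radius at least $0.005$ in the $(p,y)$-plane, and their discs lie in a fixed compact set of states. The map $(p,y)\mapsto(p,a)$ preserves orientation and does not shrink area. So Lemma 5 gives $\mathcal C\ge c\delta$.

If $\sqrt n\ge20/\kappa$, the center and radius of the loop have derivatives $O(\kappa)$ on $|x|\le10/\kappa$. Then (2) gives $F\ge c\delta-C\kappa$ there. Take $\kappa$ to be a small constant multiple of $\delta$, so that $F\ge c\delta/2$. The hypothesis $\delta L\ge C\sqrt L$ ensures that $\sqrt n\ge20/\kappa$.

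#### Step 3: The Cliff

The accuracy is $P=\frac12+0.45R_\kappa\cos\psi_\kappa$, and $R_\kappa\ge0.995$. So $P>0.9$ at $x=0$. There is a $T\le2\pi/\kappa$ with $\psi_\kappa(T)=\pi$. On $[T,T+0.2/\kappa]$, we have $|\psi_\kappa-\pi|\le0.4$ and hence $P<0.1$.

By Lemma 3, the run passes $T$ within $K=C/(\eta\delta^2)$ steps, except with probability $C\eta/(B\delta)$. It remains to rule out a jump over the interval. Since $|F|\le C$ and $\eta\le c$, the drift in one step is at most $0.1/\kappa$. By Chebyshev's inequality and a union bound, some noise increment in the first $K$ steps exceeds $0.1/\kappa$ with probability at most $CK\eta^2\kappa^2/B\le C\eta/B$. ∎

**Remark (Finite datasets).** The integrands defining $F$ are uniformly Lipschitz in $\phi$. Replacing the circle by $N$ equally spaced phases therefore changes $F$ by $O(1/N)$. For $N\ge2$, the accuracies are unchanged. So Theorems 2–4 also hold with $N\ge C/\varepsilon$ prompts, where $\varepsilon$ is $\mu$ or $\delta$.

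### B.3 Proof of Theorem 5

Let the success probability $p$ have logit $\ell(x)$. A correct response is long with probability $a_1=\frac12+\frac14\cos x$. A wrong response is long with probability $a_2=\frac12+\frac14\sin x$. Long and short responses have lengths $(1+\delta)L$ and $L$.

Put $\delta'=\delta/(1+\delta)$ and $\bar a=(1-p)a_1+pa_2$. Equation (3), with $X=\delta'pa_1$ and $Y=\delta'(1-p)a_2$, becomes

$$
F=h'(p)\,p(1-p)\big[(1-\delta'\bar a)\,\ell'-\delta'(a_1'-a_2')\big].
$$

Define $\ell$ by $\ell(0)=3$ and the differential equation that sets the bracket equal to $\delta'^2/64$. Since $1-\delta'\bar a\ge1/2$, the solution exists on all of $\mathbb R$, and $\ell'$ and $\ell''$ are $O(\delta)$. So the policy has constant scale and bounded scores. Rescale it to scale $\lambda$.

Expanding the differential equation gives

$$
\ell'=\delta'(a_1'-a_2')+\delta'^2\Big(\bar a\,(a_1'-a_2')+\frac1{64}\Big)+O(\delta^3).
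$$

Over one period of length $2\pi$, the first term integrates to zero and $p$ varies by $O(\delta)$. With $p$ held constant,

$$
\int_0^{2\pi}\bar a\,(a_1'-a_2')\,dx=-\int_0^{2\pi}a_1a_2'\,dx=-\frac\pi{16}.
$$

So each period changes $\ell$ by $-\pi\delta'^2/32+O(\delta^3)$, which is at most $-c\delta^2$ for small $\delta$.

It follows that $\ell$ first reaches $-3$ at some $T\le C/\delta^2$, and that $|\ell|\le4$ on $[-1,T]$. On that interval, $F=h'(p)p(1-p)\delta'^2/64\ge c\delta^2$. By Lemma 3, the run passes $T$ within $C/(\gamma\delta^4)$ steps, except with probability $C\gamma/(B\delta^2)$. It overshoots by at most $C\gamma$, so its accuracy is then below $0.1$. Its initial accuracy is $1/(1+e^{-3})>0.9$. ∎
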